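# Tight Bounds for Consequence-Based Axiom Pinpointing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axiom pinpointing describes the sub-ontologies that entail a consequence by a monotone Boolean formula. Ozaki and Peñaloza extended consequence-based algorithms to compute this formula, at the price of a factor $2^\ell$ in the number of rule applications for $\ell$ axioms, and deduced an exponential time bound for $\mathcal{ALC}$. We sharpen both results. With a suitable order of the rules the factor drops to $\binom{\ell}{\lfloor \ell/2\rfloor}$, which is optimal. For $\mathcal{ALC}$ inputs with $n$ concept names and existential restrictions in total, the formula can be built as a monotone circuit in time $4^n$, up to a polynomial factor. Our main result is that the base 4 is optimal. For every $\varepsilon>0$ there are TBoxes of size polynomial in $n$ for which every monotone circuit for the pinpointing formula has at least $2^{(2-\varepsilon)n}$ gates, although entailment can be decided in time $2^n$ up to a polynomial factor.

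## 1 Introduction

Large ontologies often have consequences that their authors did not intend. Before such a consequence can be removed, one has to know which axioms are responsible for it. This is the task of *axiom pinpointing* [19]. A complete answer is given by a *pinpointing formula*: a monotone Boolean formula, with one variable per axiom, that is true exactly on the sub-ontologies entailing the consequence.

Glass-box methods obtain this formula by modifying a reasoner. General constructions exist for tableaux [3] and for automata [2]. Ozaki and Peñaloza [14] gave one for consequence-based algorithms, which saturate a set of consequences under rules. They proved that if the reasoner derives $f$ consequences from $\ell$ axioms, then its extension computes a pinpointing formula within $2^\ell f$ rule applications. For $\mathcal{ALC}$ this gives exponential time, with an unspecified base.

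A second bound comes from fixpoint iteration with shared subformulas, as used for automata [2] and for Datalog provenance [6, 8]. It turns a rule system of size $m$ into a monotone circuit of size $O(m^2)$; the same square appears when cycles are removed from circuits [5]. For expressive logics $m$ is exponential in the input, so both bounds make pinpointing exponentially more expensive than reasoning. The published lower bounds that we know do not decide whether this is necessary. Those for provenance in [8] concern depth and formula size. The closest in technique are the supercritical trade-offs of Göös et al. [10] and de Rezende et al. [17], which bound the size of monotone circuits whose depth is restricted.

In this work we determine the cost of pinpointing in two senses. First, a suitable order of the rules reduces $2^\ell f$ to $\binom{\ell}{\lfloor\ell/2\rfloor}f$, and this is exact in the worst case (Theorem 6). Second, for $\mathcal{ALC}$ inputs with $n$ concept names and existential restrictions in total, we build a monotone circuit for the pinpointing formula in time $4^n$ up to a polynomial factor (Corollary 7). We then show that no smaller base is possible, already for TBoxes of size polynomial in $n$ (Theorem 14).

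This lower bound is our main contribution. It needs no complexity assumption and no restriction on depth, and it applies to every method whose output is a monotone formula or acyclic circuit. It shows that the square in $O(m^2)$ is essentially unavoidable even when the number of axioms is polylogarithmic in $m$.

## 2 Preliminaries

We write $[N]$ for $\{1,\dots,N\}$ and $\log$ for the binary logarithm.

### 2.1 Axiom Pinpointing

An *ontology* $\mathcal O$ is a finite set of axioms, and $\ell=|\mathcal O|$. Entailment is assumed to be preserved when axioms are added. Each axiom has its own propositional variable, so valuations can be identified with subsets $V\subseteq\mathcal O$. A *pinpointing formula* for $\alpha$ is a monotone Boolean formula satisfied exactly by those $V$ that entail $\alpha$.

A *monotone circuit* is an acyclic circuit whose gates are variables, the constants 0 and 1, and binary conjunctions and disjunctions. It is a *pinpointing circuit* if it is equivalent to a pinpointing formula. Circuits are formulas with shared subformulas, so lower bounds for circuits also hold for formulas.

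### 2.2 Description Logics

$\mathcal{ALC}$ concepts are built from concept names with $\neg C$, $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. The symbols $\sqcup,\forall,\top,\bot$ are the usual abbreviations. An interpretation maps concept names to subsets of a nonempty domain and role names to binary relations on it. It reads $\neg$ as complement, $\sqcap$ as intersection, and $\exists r.C$ as the set of elements with an $r$-successor in $C$. A *TBox* is a finite set of inclusions $C\sqsubseteq D$. It entails the inclusions that hold in all its models.

An input consists of a TBox $\mathcal T$ and an inclusion $C_0\sqsubseteq D_0$. Its *atoms* are the concept names and existential restrictions that occur in it after abbreviations are expanded. We denote the number of distinct atoms by $n$.

**Example 1.** Let $\mathcal T$ consist of $A\sqsubseteq\exists r.B$, $B\sqsubseteq\bot$ and $A\sqsubseteq B$, with variables $x_1,x_2,x_3$. Then $x_2\wedge(x_1\vee x_3)$ is a pinpointing formula for $A\sqsubseteq\bot$. The atoms are $A$, $B$ and $\exists r.B$.

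## 3 Consequence-based Algorithms

A *rule* $\mathcal B_0\to\mathcal B_1$ consists of finite sets of premises and conclusions. Applying it to a state that contains $\mathcal B_0$, but not all of $\mathcal B_1$, adds $\mathcal B_1$ to that state.

**Definition 2 (Rule System).** A *rule system* is a finite set $\mathcal R$ of rules. Its size is $m=\sum(|\mathcal B_0|+|\mathcal B_1|)$, and $f$ is the number of distinct conclusions. We write $\mathrm{cl}(V)$ for the closure of $V$ under $\mathcal R$. The system *decides* $\alpha$ over $\mathcal O$ if, for every $V\subseteq\mathcal O$, we have $\alpha\in\mathrm{cl}(V)$ iff $V$ entails $\alpha$.

A terminating consequence-based algorithm that is sound and complete for $\alpha$ on the subsets of $\mathcal O$ supplies such a system. One keeps the rules whose premises lie in the saturated state reached from $\mathcal O$. Then $f$ is at most the number of consequences in that state, which is the quantity counted in the proof of the bound in [14].

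We now give a rule system for $\mathcal{ALC}$. It is Pratt's type elimination [15], with the search for successors organised by the standard recursion over subsets. It needs no normalization.

A *type* is a set $t$ of atoms. Every subconcept $C$ of the input is a Boolean combination of atoms, and we write $t\models C$ if this combination is true under $t$. Let $\mathrm{At}_r$ be the set of atoms of the form $\exists r.C$, and put
$$p_r(t)=\{\exists r.C\in\mathrm{At}_r\mid t\models C\}.$$
The consequence $\langle t\rangle$ says that no element has type $t$. For $E=\exists r.C\in\mathrm{At}_r$ and $X\subseteq\mathrm{At}_r$, the consequence $\langle E,X\rangle$ says that no element has a type $t$ with $t\models C$ and $p_r(t)\subseteq X$.

**Table 1.** Rules for $\mathcal{ALC}$, where $E=\exists r.C$.

| | Premises | Conclusion |
|---|---|---|
| 1 | an axiom $C'\sqsubseteq D'$ of $\mathcal T$ with $t\models C'\sqcap\neg D'$ | $\langle t\rangle$ |
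| 2 | all $\langle E,X\setminus\{e\}\rangle$ with $e\in X$, and all $\langle t\rangle$ with $t\models C$ and $p_r(t)=X$ | $\langle E,X\rangle$ |
| 3 | $\langle E,t\cap\mathrm{At}_r\rangle$, where $E\in t$ | $\langle t\rangle$ |
| 4 | all $\langle t\rangle$ with $t\models C_0\sqcap\neg D_0$ | $C_0\sqsubseteq D_0$ |

**Lemma 3.** *These rules decide $C_0\sqsubseteq D_0$ over $\mathcal T$, with $f=O(n2^n)$ and $m=O((\ell+n^2)2^n)$.*

*Proof.* For fixed $E$, each $\langle t\rangle$ is a premise of at most one instance of Rule 2. The size bounds follow by counting.

Rules 1, 2 and 4 are sound by the meaning of the consequences. For Rule 3, an element of type $t\ni E$ has an $r$-successor in $C$, and the type $t'$ of that successor satisfies $p_r(t')\subseteq t$.

Suppose that $C_0\sqsubseteq D_0\notin\mathrm{cl}(V)$. Let $G$ be the set of types $t$ with $\langle t\rangle\notin\mathrm{cl}(V)$. By Rule 4, some $t\in G$ satisfies $C_0\sqcap\neg D_0$. Take $G$ as the domain, let a concept name $A$ hold at $t$ iff $A\in t$, and let $t'$ be an $r$-successor of $t$ iff $p_r(t')\subseteq t$.

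We show by induction that a subconcept $C$ holds at $t$ iff $t\models C$. Only the case $E=\exists r.C$ needs an argument. If $t$ has an $r$-successor $t'$ in $C$, then $E\in p_r(t')\subseteq t$. Conversely, if $E\in t$, then $\langle E,t\cap\mathrm{At}_r\rangle\notin\mathrm{cl}(V)$ by Rule 3. Choose a minimal $X\subseteq t\cap\mathrm{At}_r$ with $\langle E,X\rangle\notin\mathrm{cl}(V)$. Rule 2 then gives $t'\in G$ with $t'\models C$ and $p_r(t')=X$, as required.

By Rule 1 the interpretation is a model of $V$, and it violates $C_0\sqsubseteq D_0$. ∎

Forward chaining takes time linear in $m$. Entailment is therefore decided in time $2^n$, up to a factor polynomial in the input.

**Example 4.** In Example 1, the axiom $B\sqsubseteq\bot$ eliminates all types containing $B$. Rules 2 and 3 then eliminate those containing $\exists r.B$. Either of the other two axioms eliminates $\{A\}$, after which Rule 4 yields $A\sqsubseteq\bot$.

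## 4 The Pinpointing Extension

The extension of [14] attaches a label $\varphi_\beta$ to every consequence $\beta$. Initially, axioms carry their variables and all other labels are false. The *update* by a rule $\mathcal B_0\to\mathcal B_1$ sets
$$\varphi_\beta:=\varphi_\beta\vee\bigwedge_{\gamma\in\mathcal B_0}\varphi_\gamma\qquad(\beta\in\mathcal B_1).$$
It is a *pinpointing application* if it changes some label up to equivalence. The labels are *saturated* if no pinpointing application is possible.

For a sequence $\sigma$ of rules, let $\sigma(V)$ be the state obtained from $V$ by going through $\sigma$ and applying each rule that is applicable at its turn. Always $\sigma(V)\subseteq\mathrm{cl}(V)$. Enlarging $V$ or inserting rules into $\sigma$ can only enlarge $\sigma(V)$. We call $\sigma$ *exhaustive* if $\sigma(V)=\mathrm{cl}(V)$ for all $V\subseteq\mathcal O$. The next lemma is the projection argument of [14].

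**Lemma 5.** *If $\mathcal R$ decides $\alpha$, then after the updates of an exhaustive sequence the labels are saturated and $\varphi_\alpha$ is a pinpointing formula.*

*Proof.* By induction on the length of any sequence $\sigma$, after its updates $V$ satisfies $\varphi_\beta$ iff $\beta\in\sigma(V)$. Both claims follow when $\sigma(V)=\mathrm{cl}(V)$ for all $V$. ∎

The bound $2^\ell f$ pays separately for each valuation. With a good order, one pays only once for a whole chain of valuations. This gives the first part of the following theorem. The second part is the known fixpoint construction [2, 6].

**Theorem 6.** *Let $\mathcal R$ decide $\alpha$ over an ontology with $\ell$ axioms.*

1. *In a suitable order, the extension reaches saturation and computes a pinpointing formula within $\binom{\ell}{\lfloor\ell/2\rfloor}f$ pinpointing applications. For all $\ell,f\ge1$ there is a system on which every order needs this many to reach saturation.*
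2. *A pinpointing circuit can be built with $O(\ell+fm)$ operations.*

*Proof.* The subsets of $\mathcal O$ can be partitioned into $\binom{\ell}{\lfloor\ell/2\rfloor}$ chains [4]. For a chain $V_0\subset\dots\subset V_h$, saturate $V_0$, add $V_1$, saturate again, and so on. Record the rules applied. Each adds a new conclusion, so the record has length at most $f$. Run from $V_i$, the part recorded up to stage $i$ produces $\mathrm{cl}(V_i)$. The concatenation of all records is therefore exhaustive, and Lemma 5 applies. Updates that change nothing may be omitted.

For optimality, take new consequences $\beta_1,\dots,\beta_f$ and all rules $V\to\{\beta_i\}$ with $|V|=\lfloor\ell/2\rfloor$. Only the rule $V\to\{\beta_i\}$ can make $\varphi_{\beta_i}$ true under $V$. Hence every rule must be applied.

For the second part, every $V$ is saturated by at most $f$ applications. Repeating the list of all rules $f$ times is thus exhaustive, and each repetition creates $O(m)$ gates. ∎

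Neither construction tests entailment between labels. The choice of order is needed in the first part: if the rules $V\to\{\beta_i\}$ are present for all $V$ and are used by decreasing $|V|$, there are $2^\ell f$ applications.

Combining the second part with Lemma 3 gives our upper bound for $\mathcal{ALC}$.

**Corollary 7.** *Every $\mathcal{ALC}$ input with $n$ atoms and $\ell$ axioms has a pinpointing circuit with $O(n(\ell+n^2)4^n)$ gates. It can be computed in time $4^n$, up to a factor polynomial in the input.*

## 5 The Lower Bound

We construct a small TBox with many inconsistent subsets. Their refutations are very long and visit the same configurations in different orders. We then show that a monotone circuit has to accommodate all these orders.

A *pattern* is a partial function, viewed as a set of pairs.

### 5.1 A Game with Nested Calls

Fix integers $k\ge2$, $L\ge3$ and $w\ge1$, and put $W=3w$ and $B=2W+1$. A *cell* is a tuple $(i,j,a,s)$ with *level* $i\in[k]$, index $j\in[B]$, *layer* $a\in\{0,\dots,L\}$ and *slot* $s\in[B]$. It belongs to the *track* $(i,j)$. Let $Q$ be the set of cells. Cells take values in
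$$\Sigma=\{\mathsf{off}\}\cup\{\mathsf{go}(s)\mid s\in[B]\}\cup\{\mathsf{call}(p)\mid p\in[B]\},$$
and we write $q=|\Sigma|=2B+1$. A cell is *on* if it has a value other than $\mathsf{off}$.

The set $\mathcal N$ of *nogoods* consists of the following patterns, where $a<L$. Each has at most three cells.

- **N1.** $(i,j,0,1)$ is off.
- **N2.** $(i,j,a,s)$ has value $\mathsf{go}(s')$ and $(i,j,a+1,s')$ is off.
- **N3.** For $i<k$: $(i,j,a,s)$ has value $\mathsf{call}(p)$, $(i+1,p,L,s')$ is on, and $(i,j,a+1,s')$ is off.
- **N4.** $(k,j,a,s)$ has value $\mathsf{call}(p)$.
- **N5.** $(1,1,L,s)$ is on.

We use the Prover–Adversary game for resolution width [1]. Prover has a *memory*, which is a pattern and is initially empty. She may forget cells, or query a cell outside her memory and store the value that Adversary answers. She wins when her memory contains a nogood.

**Lemma 8.** *Prover can win while holding at most $k+1$ cells.*

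*Proof.* To *traverse* a track is either to win or to find an on cell in its layer $L$. We show by downward induction that Prover can traverse $(i,j)$ with $k-i+2$ free places, starting with no cell of level $i$ or higher.

She queries $(i,j,0,1)$, which is on unless she wins by N1. Suppose she holds an on cell in layer $a<L$. If its value is $\mathsf{go}(s')$, she queries $(i,j,a+1,s')$. If its value is $\mathsf{call}(p)$, we may assume $i<k$ by N4. She keeps the cell, traverses $(i+1,p)$ to find an on cell $(i+1,p,L,s')$, and then queries $(i,j,a+1,s')$. This last query needs $3\le k-i+2$ places.

In both cases the new cell is on, unless she wins by N2 or N3. She keeps it and forgets the other cells of this traversal. Traversing $(1,1)$ wins by N5. ∎

Let $\Lambda=\{0,\dots,L-1\}$. A set of cells *covers* $(a_1,\dots,a_k)\in\Lambda^k$ if, for each $i$, it contains a cell of level $i$ and layer $a_i$. A larger memory does not allow Prover to skip any tuple.

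**Lemma 9.** *Adversary has a strategy with the following property. Every play that Prover wins while holding at most $W$ cells has a subsequence of $L^k$ queries such that, right after the $v$-th of them, the memory covers the $v$-th tuple of $\Lambda^k$ in lexicographic order.*

*Proof.* Adversary maintains a *route* in each track. It has one cell in each of the layers $0,\dots,a$ for some $a$, and starts in slot 1. If $a=L$ the track is *complete*; otherwise the last cell of the route is its *tip*. He also maintains values that agree with the memory and satisfy three conditions.

1. Cells outside the routes are off.
2. The incomplete tracks are $(1,j_1),\dots,(h,j_h)$, where $h\ge1$ and $j_1=1$. For $i<h$, the tip of $(i,j_i)$ is in memory and has value $\mathsf{call}(j_{i+1})$. The tip of $(h,j_h)$ is *open*: it has no value and is not in memory.
3. Route cells in layer $L$ have $\mathsf{go}$-values. A route cell of level $i$ that is followed by slot $s$ has value $\mathsf{go}(s)$, or a value $\mathsf{call}(p)$ such that $i<k$ and $(i+1,p)$ is complete and ends in slot $s$.

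While these conditions hold, the memory contains none of N1–N5. Initially the route of $(1,1)$ consists of its open first cell. All other routes are complete and use slot 1 and the value $\mathsf{go}(1)$ throughout.

Call a slot *fresh* if no cell in memory uses it. Such a slot exists because $B>W$. Queries to cells other than the open one are answered with their values. The routes change in three situations.

*The open cell is queried and $h<k$.* Choose $p$ such that the memory contains neither a cell of $(h+1,p)$ nor the value $\mathsf{call}(p)$. At most $2W<B$ choices are excluded. Replace every value $\mathsf{call}(p)$ on level $h$ by the $\mathsf{go}$-value pointing to the next route cell. Cut the route of $(h+1,p)$ back to its first cell, which becomes open, and switch off the removed cells. Answer $\mathsf{call}(p)$.

*The open cell is queried and $h=k$.* We call this a *step*. Choose a fresh slot $s$, answer $\mathsf{go}(s)$, and extend the route of $(k,j_k)$ by slot $s$. If this completes the track, extend the route of $(k-1,j_{k-1})$ by slot $s$, and continue in this way as long as tracks become complete. New cells in layer $L$ receive $\mathsf{go}(s)$. If $(1,1)$ becomes complete, Adversary gives up and answers arbitrarily from then on. Otherwise the last new cell becomes open.

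*Some tips are forgotten.* Let $i$ be the least level among them. Complete the routes on levels $i+1,\dots,h$, using one fresh slot $s$ in all their remaining layers. The new cells and the formerly open cell receive $\mathsf{go}(s)$. The tip on level $i$ becomes open.

No stored value is changed by these operations, and each preserves the three conditions until Adversary gives up. In particular, when a calling tip acquires a successor on its route, the called track ends in the same slot $s$. Hence Prover cannot win before Adversary gives up.

Let $a_i$ be the layer of the tip on level $i$, and read $a_1\cdots a_h0\cdots0$ as a $k$-digit number in base $L$. This counter starts at 0. The first operation preserves it, a step raises it by exactly one, and forgetting cannot raise it. Adversary gives up when it overflows to $L^k$.

For each $v<L^k$, take the first step made with counter value $v$. These steps occur in increasing order of $v$. Right after each of them, the memory holds the $k$ cells that were the tips before it. Their layers are the digits of $v$. ∎

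For a tuple $\pi=(\pi_1,\dots,\pi_k)$ of permutations of $\Lambda$, let $\mathcal N_\pi$ arise from $\mathcal N$ by renaming each layer $a<L$ on level $i$ to $\pi_i(a)$. Let $E_\pi$ be the word over the alphabet $\Lambda^k$ that lists $(\pi_1(a_1),\dots,\pi_k(a_k))$ in the lexicographic order of $(a_1,\dots,a_k)$. By symmetry, both lemmas hold for $\mathcal N_\pi$, with $E_\pi$ as the sequence of covered tuples.

### 5.2 The TBox

We make $M$ copies of each cell and call the elements of $\Omega=Q\times[M]$ *addresses*. Fix a cyclic order $u\mapsto u^+$ on $\Omega$, and put $\Gamma=\Omega\times\Sigma$ and $d=k+1$. Let $b$ be least with $\binom b{\lfloor b/2\rfloor}\ge|\Gamma|$. Give the elements $\gamma\in\Gamma$ distinct codes $\mathrm{code}(\gamma)\subseteq[b]$ of size $\lfloor b/2\rfloor$.

We use concept names $A_1,\dots,A_b$ and one role name $r$. Put $A_i^0=A_i$ and $A_i^{h+1}=\exists r.A_i^h$. For $0\le h\le d$, define
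$$[h{:}\gamma]=\mathop{\sqcap}_{i\in\mathrm{code}(\gamma)}A_i^h\ \sqcap\mathop{\sqcap}_{i\notin\mathrm{code}(\gamma)}\neg A_i^h .$$
Further, let
$$\mathsf{Copy}=\bigsqcup_{\gamma}\big([0{:}\gamma]\sqcap[d{:}\gamma]\big),\qquad
\mathsf{Next}=\bigsqcup_{u,\sigma,\sigma'}\big([0{:}(u,\sigma)]\sqcap[d{:}(u^+,\sigma')]\big).$$
The TBox $\mathcal T$ contains the *structural axiom*
$$\top\sqsubseteq\exists r.\mathsf{Copy}\ \sqcap\ \exists r.\mathsf{Next}\ \sqcap\ \mathop{\sqcap}_{h=0}^d\ \bigsqcup_\gamma[h{:}\gamma].$$
For each pattern $\nu$ from $\Omega$ to $\Sigma$ with $1\le|\nu|\le3$, it also contains
$$\mathrm{ax}(\nu):\qquad\mathop{\sqcap}_{\gamma\in\nu}\ \bigsqcup_{h=1}^d[h{:}\gamma]\ \sqsubseteq\ \bot .$$
We pinpoint $\top\sqsubseteq\bot$. The size of $\mathcal T$ is polynomial in $k$ and $|\Gamma|$. Its atoms are the $A_i^h$, $\exists r.\mathsf{Copy}$ and $\exists r.\mathsf{Next}$, so
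$$n=b(k+2)+2.\tag{1}$$

We need two kinds of sub-TBox, both containing the structural axiom.

- For $y:\Omega\to\Sigma$, the other axioms of $V_y$ are the $\mathrm{ax}(\nu)$ with $\nu\not\subseteq y$.
- For $\mu:Q\to[M]$ and a pattern $\nu$ on $Q$, let $\nu^\mu$ be obtained by replacing each cell $c$ with the address $(c,\mu(c))$. The other axioms of $V_{\pi,\mu}$ are the $\mathrm{ax}(\nu^\mu)$ with $\nu\in\mathcal N_\pi$.

**Lemma 10.** *Every $V_y$ has a model, and no $V_{\pi,\mu}$ has one.*

*Proof.* For $V_y$, take the domain $\Omega^{d+1}$. The $r$-successors of $(u_0,\dots,u_d)$ are all tuples $(u_1,\dots,u_d,u)$, and $A_i$ holds iff $i\in\mathrm{code}(u_0,y(u_0))$. Then $[h{:}\gamma]$ holds iff $\gamma=(u_h,y(u_h))$. The successors with $u=u_1$ and $u=u_1^+$ satisfy $\mathsf{Copy}$ and $\mathsf{Next}$, respectively. If $\nu\not\subseteq y$, some pair of $\nu$ occurs nowhere, so $\mathrm{ax}(\nu)$ holds.

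Now consider any model of the structural axiom. Each element $e$ has unique $\gamma_0(e),\dots,\gamma_d(e)$ such that it satisfies all $[h{:}\gamma_h(e)]$. If $e'$ is an $r$-successor of $e$ and $h<d$, then $\mathrm{code}(\gamma_h(e'))\subseteq\mathrm{code}(\gamma_{h+1}(e))$. All codes have the same size, so $\gamma_h(e')=\gamma_{h+1}(e)$.

Regard $\gamma_1,\dots,\gamma_d$ as registers. Moving to a $\mathsf{Copy}$-successor rotates them by one place. Moving to a $\mathsf{Next}$-successor does the same, except that the register going from front to back has its address advanced and receives some value. With $d$ moves we can thus advance the address of any one register and preserve all the others. Repeating this loads any address into any register.

Let Prover play the strategy of Lemma 8 for $\mathcal N_\pi$, keeping her memory in the $d=k+1$ registers. To query $c$, she loads $(c,\mu(c))$ into an unused register and takes its value as the answer. She wins, so the registers of some element contain $\nu^\mu$ for a nogood $\nu\in\mathcal N_\pi$. This element violates $\mathrm{ax}(\nu^\mu)$. ∎

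From now on we replace the variable of the structural axiom by 1, and write $x_\nu$ for the variable of $\mathrm{ax}(\nu)$.

### 5.3 From Circuits to Decision Trees

The next lemma is in the spirit of the lifting theorems of [9, 13]. We need a form in which one collection of decision trees serves every $\pi$. The proof combines Razborov's approximation method [16], Rossman's closure operator and sunflower argument [18], and a count of branches as in the switching lemma [11].

We use Janson's inequality [12, Theorem 2.14]. Let $Y$ be a random set with independently chosen elements, and let $\mathcal S$ be a family of sets. Let $\xi$ be the expected number of members contained in $Y$. Let $\Delta$ be the sum of $\Pr[Z\cup Z'\subseteq Y]$ over all ordered pairs of intersecting members, including $Z=Z'$. Then $Y$ contains no member with probability at most $\exp(-\xi^2/(2\Delta))$.

**Lemma 11.** *Let $K\ge2$ and suppose that*
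$$M\ge32\,q^2W^2K\ln(q|\Omega|).\tag{2}$$
*Consider a monotone circuit with at most $K^w$ gates that rejects every $V_y$. There are a map $\mu:Q\to[M]$ and, for each gate $g$, a decision tree $T_g$ of depth at most $w$ computing a function $\psi_g:\Sigma^Q\to\{0,1\}$, such that:*

1. *the tree of the output gate is the single leaf 0;*
2. *if $g=g_1\circ g_2$ with $\circ\in\{\wedge,\vee\}$, then $\psi_g\ge\psi_{g_1}\circ\psi_{g_2}$;*
3. *if $g$ is the constant 1, then $\psi_g\equiv1$, and if $g=x_{\nu^\mu}$, then $\psi_g(z)=1$ whenever $\nu\not\subseteq z$.*

*Proof.* Put $\eta=(q|\Omega|)^{-4W}$ and $\kappa=4qW\ln(1/\eta)$. Then (2) says that $M\ge2\kappa qK$. Let $y:\Omega\to\Sigma$ be uniformly random. A pattern on $\Omega$ is *small* if it has at most $W$ pairs.

*Closed families.* We say that $y$ *satisfies* a family $F$ of small patterns if it contains a member of $F$. The family is *closed* if it includes every small $\rho$ with
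$$\Pr[y\text{ satisfies }F\mid\rho\subseteq y]\ge1-\eta .$$
A closed family includes all small extensions of its members. Any family can be closed by adding such patterns one at a time. Each addition makes at most an $\eta$ fraction of all $y$ newly satisfying.

Define $F_g$ inductively by closing the following family:

- for the constants 0 and 1, the families $\emptyset$ and $\{\emptyset\}$;
- for $x_\nu$, the one-pair patterns that contradict $\nu$;
- for $g_1\vee g_2$, the family $F_{g_1}\cup F_{g_2}$;
- for $g_1\wedge g_2$, the family $F_{g_1}\cap F_{g_2}$.

There are at most $K^w\le|\Omega|^W$ gates and at most $(q|\Omega|)^{2W}$ small patterns. The $y$ that become newly satisfying in some addition therefore have total probability less than $q^{-W}$. For every other $y$, induction shows that $g$ accepts $V_y$ whenever $y$ satisfies $F_g$. A small pattern lies in $y$ with probability at least $q^{-W}$, and the circuit rejects every $V_y$. Hence the family of the output gate is empty.

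*Few minimal completions.* Let $F$ be closed and let $\tau$ be small. A *completion* of $\tau$ is a pattern $\rho$, on addresses not used by $\tau$, with $\tau\cup\rho\in F$. We claim that $\tau$ has at most $\kappa^j$ inclusion-minimal completions of size $j\ge1$.

Suppose it has more. Choose an inclusion-maximal $\rho_0$ with $|\rho_0|<j$ that lies in at least $\kappa^{j-|\rho_0|}$ of them; the empty pattern is a candidate. Removing $\rho_0$ from these completions gives a family $\mathcal S$ of at least $\kappa^h$ patterns of size $h=j-|\rho_0|$. Every set of $v$ pairs, $1\le v\le h$, lies in at most $\kappa^{h-v}$ members. This follows from maximality for $v<h$ and is trivial for $v=h$.

Let $Y$ contain each pair in $\Omega\times\Sigma$ independently with probability $1/q$. Then $\xi=|\mathcal S|q^{-h}$ and
$$\Delta\le|\mathcal S|\sum_{v=1}^h\binom hv\kappa^{h-v}q^{v-2h}\le\xi^2\big((1+q/\kappa)^h-1\big)\le\frac{2qW}{\kappa}\,\xi^2 .$$
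By Janson's inequality, $Y$ contains a member of $\mathcal S$ with probability at least $1-\eta$.

The same holds for $y$. To see this, pass from $Y$ to $y$ one address at a time, conditioning on all other addresses. Each member uses the address at most once. So either success is already certain, or it occurs iff one of $a$ particular values is present at that address. This has probability $1-(1-1/q)^a$ for $Y$, which is at most the probability $a/q$ for $y$.

The members of $\mathcal S$ avoid the addresses of $\tau\cup\rho_0$. Conditioned on $\tau\cup\rho_0\subseteq y$, the family $F$ is therefore satisfied with probability at least $1-\eta$. Closedness gives $\tau\cup\rho_0\in F$, contradicting the minimality of the completions. This proves the claim.

*The trees.* Given $\mu$, call a pattern *visible* if it uses only addresses $(c,\mu(c))$. Let $\theta$ be the pattern of answers obtained so far. The tree $T_g$ proceeds as follows.

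- If $\theta^\mu\in F_g$, it outputs 1.
- Otherwise, if $\theta^\mu$ has a visible completion, it chooses a visible minimal completion, queries all its cells, and repeats.
- Otherwise, it outputs 0.

A branch with $j$ queries determines a sequence of minimal completions, of total size $j\le W$, together with the answers received. Such sequences can be counted without reference to $\mu$. There are at most $2^j$ choices of their sizes, so by the claim there are at most $(2\kappa q)^j$ sequences. For uniformly random $\mu$, a given sequence is visible with probability at most $M^{-j}$.

Thus $T_g$ has depth greater than $w$ with probability at most $\sum_{j=w+1}^WK^{-j}<K^{-w}$. By a union bound, some $\mu$ makes all depths at most $w$. Fix this $\mu$.

*The three properties.* If $\psi_g(z)=1$, then $z^\mu$ contains a member of $F_g$ of size at most $w$. Conversely, suppose that $z^\mu$ contains a member $\rho$ of size at most $2w$, and let $\theta$ be the branch followed by $z$. Then $\theta^\mu\cup\rho$ is small, visible and in $F_g$. The branch cannot end in 0, so $\psi_g(z)=1$.

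These two facts give Property 3, and Property 2 for disjunctions. For conjunctions, take the union of the two members of size at most $w$, which lies in $F_{g_1}\cap F_{g_2}$. Property 1 holds because the family of the output gate is empty. ∎

### 5.4 Counting Gates

We will read from the circuit a word that contains every $E_\pi$ as a subsequence. Subsequence arguments of this kind are known from lower bounds for non-adaptive shortest-path relaxation [7]. We need a version for $k$ nested permutations. Put $\lambda=\lfloor L^2/6\rfloor$.

**Lemma 12.** *A word $U$ over $\Lambda^k$ that contains every $E_\pi$ as a subsequence has length at least $(\lambda/2)^k$.*

*Proof.* We use induction on $k$, starting with $k=0$, where $E_\pi$ is a single letter. For $c\in\Lambda^{k-1}$, let $U_c$ be the subsequence of letters with prefix $c$. The *window* of a letter consists of that letter and the next $\lambda-1$ letters of its $U_c$, as far as they exist.

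To spell a permutation in the last coordinates of a window, one chooses an occurrence of each element of $\Lambda$. By the inequality of arithmetic and geometric means, the number of choices is at most
$$(\lambda/L)^L\le(L/6)^L\le(e/6)^LL!\le2^{-L}L! .$$
Hence some permutation $\pi_k$ occurs in at most $2^{-L}|U|\le|U|/\lambda$ windows. Mark the first letters of these windows, and also every $\lambda$-th letter of each $U_c$. At most $2|U|/\lambda$ letters are marked. Every interval of a word $U_c$ that is spanned by an occurrence of $\pi_k$ contains a marked letter.

Let $U'$ consist of the marked letters, in their order in $U$, with the last coordinate deleted. Take any $\pi_1,\dots,\pi_{k-1}$. An occurrence of $E_\pi$ in $U$ splits into $L^{k-1}$ successive groups, each spelling $\pi_k$ inside one $U_c$. Choosing a marked letter of that $U_c$ in the span of each group gives an occurrence of $E_{(\pi_1,\dots,\pi_{k-1})}$ in $U'$. By induction, $2|U|/\lambda\ge|U'|\ge(\lambda/2)^{k-1}$. ∎

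**Lemma 13.** *If $K\ge2$ and (2) holds, then every pinpointing circuit for $\top\sqsubseteq\bot$ w.r.t. $\mathcal T$ has at least*
$$\min\left\{K^w,\ \frac{(\lambda/2)^k}{W(2q)^W}\right\}$$
*gates.*

*Proof.* Suppose the circuit has $S\le K^w$ gates. It rejects every $V_y$ by Lemma 10, so Lemma 11 provides $\mu$ and the trees.

For a gate $g=g_1\circ g_2$, choose one branch from each of $T_g$, $T_{g_1}$ and $T_{g_2}$. There are at most $q^W$ choices. Each involves at most $W$ cells and hence covers at most $2^W$ tuples. Let $H_g$ be a list of all tuples covered in this way, so that $|H_g|\le(2q)^W$.

Order the binary gates so that each precedes its inputs. Form a word $U$ by writing each $H_g$ down $W$ times, in this order. Then $|U|\le SW(2q)^W$. By Lemma 12 it suffices to show that $U$ contains every $E_\pi$.

Fix $\pi$. The circuit accepts $V=V_{\pi,\mu}$ by Lemma 10. Prover plays the game for $\mathcal N_\pi$ while walking down the circuit. Whenever she arrives at a gate $g$, that gate accepts $V$ and her memory is a branch of $T_g$ ending in 0. By Property 1, she can start at the output with empty memory.

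At a disjunction, she evaluates the tree of an input that accepts $V$. At a conjunction, both inputs accept $V$ and she evaluates both trees. She queries only cells that she does not already hold. Extending her memory to a total assignment and applying Property 2 shows that one of the evaluated trees returns 0. She moves to its gate and keeps only its branch. At each gate she makes at most $2w$ queries and holds at most $3w=W$ cells.

The walk ends at a variable or constant that accepts $V$. By Property 3 this is not the constant 1, so it is $x_{\nu^\mu}$ for some $\nu\in\mathcal N_\pi$. Again by Property 3, every total extension of her memory contains $\nu$. Thus the memory itself contains $\nu$, and she has won.

Let Adversary follow Lemma 9. Then there are $L^k$ queries after which the memory covers the successive letters of $E_\pi$. A tuple covered while Prover is at $g$ belongs to $H_g$, and at most $W$ of these queries are made at $g$. So $E_\pi$ is a subsequence of $U$. ∎

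It remains to choose the parameters so that $L^k$ is nearly $2^n$ and all other factors are small in comparison.

**Theorem 14 (Optimality of the Base).** *For every $\varepsilon>0$ there is a constant $c$ such that the following holds for all sufficiently large $n$. There is an $\mathcal{ALC}$ TBox with one role name, $n$ atoms and size at most $n^c$ for which every monotone circuit computing the pinpointing formula of $\top\sqsubseteq\bot$ has at least $2^{(2-\varepsilon)n}$ gates.*

*Proof.* Fix an integer $\beta\ge4$, let $k\to\infty$, and set
$$L=k^{\beta^2},\qquad K=k^\beta,\qquad w=2\beta k,\qquad M=k^{\beta+5}.$$
Then $W=6\beta k$, both $B$ and $q$ are $\Theta(k)$, and
$$|\Gamma|=qkB^2(L+1)M=\Theta\big(k^{\beta^2+\beta+9}\big).$$
The right side of (2) is $O(k^{\beta+4}\log k)$, so (2) holds for large $k$. Since $b=\log|\Gamma|+O(\log\log|\Gamma|)$, equation (1) gives
$$n=(\beta^2+\beta+9+o(1))\,k\log k .$$
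The size of $\mathcal T$ is polynomial in $k$, and hence in $n$.

We have $K^w=k^{2\beta^2k}$, $(\lambda/2)^k=k^{(2\beta^2-o(1))k}$ and $W(2q)^W=k^{(6\beta+o(1))k}$. By Lemma 13, the number $S$ of gates satisfies
$$\frac{\log S}{n}\ge\frac{2\beta^2-6\beta}{\beta^2+\beta+9}-o(1).$$
Choose $\beta$ so that the fraction exceeds $2-\varepsilon/2$.

Finally, the values of $n$ for consecutive $k$ have ratio tending to 1. Intermediate values are reached by adding axioms $A\sqsubseteq A$ for new concept names, which does not affect the pinpointing formula. ∎

The theorem also limits every general pinpointing construction with monotone output.

**Corollary 15.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and a family of rule systems, of size $m$ over $\ell=(\log m)^{O(1)}$ axioms, that decide consequences with no pinpointing circuits of size $O(m^{2-\varepsilon}2^{\ell^\delta})$.*

*Proof.* Apply Theorem 14 with $\varepsilon/2$, use the rules of Table 1, and put $\delta=1/(2c)$. Then $m=2^{n+o(n)}$ and $\ell^\delta\le\sqrt n$. The stated size is $2^{(2-\varepsilon)n+o(n)}$, which is less than $2^{(2-\varepsilon/2)n}$ for large $n$. ∎

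## 6 Conclusions

Under the best order of the rules, the pinpointing extension needs exactly $\binom{\ell}{\lfloor\ell/2\rfloor}f$ applications in the worst case. For $\mathcal{ALC}$ with $n$ atoms, entailment can be decided in time $2^n$ and a pinpointing circuit can be built in time $4^n$, both up to polynomial factors. The base 4 cannot be lowered, because the output itself can be that large.

The lower bound depends on the output being monotone and acyclic. It says nothing about circuits with negation, and the rule system itself is a recursive description of the same function, of size $2^n$ up to a polynomial factor.

Two questions remain. Our TBoxes have polynomially many axioms in $n$, with a degree that depends on $\varepsilon$, and we do not know whether $O(n)$ axioms suffice. It would also be interesting to determine the optimal base for Horn logics such as $\mathcal{ELI}$.

## References

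1. A. Atserias, V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.* 74(3), 2008.
2. F. Baader, R. Peñaloza. Automata-based axiom pinpointing. *J. Autom. Reasoning* 45(2), 2010.
3. F. Baader, R. Peñaloza. Axiom pinpointing in general tableaux. *J. Log. Comput.* 20(1), 2010.
4. N. G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23, 1951.
5. B. P. Cavalar, I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.
6. D. Deutch, T. Milo, S. Roy, V. Tannen. Circuits for Datalog provenance. *ICDT*, 2014.
7. D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. *WADS*, 2023.
8. A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. *Proc. ACM Manag. Data* 3(2), 2025.
9. A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing* 16, 2020.
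10. M. Göös, G. Maystre, K. Risse, D. Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268, 2024.
11. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
12. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
13. S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
14. A. Ozaki, R. Peñaloza. Consequence-based axiom pinpointing. arXiv:1805.10250, 2018.
15. V. R. Pratt. Models of program logics. *FOCS*, 1979.
16. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 1985.
17. S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267, 2024.
18. B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.* 43(1), 2014.
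19. S. Schlobach, R. Cornet. Non-standard reasoning services for the debugging of description logic terminologies. *IJCAI*, 2003.
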